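# Training $L_1$-Regularized Classifiers to High Accuracy in Polynomial Memory Takes Nearly $\sqrt D$ Data Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers for $L_1$-regularized logistic regression and support vector machines are usually compared by their number of passes over the data. In this paper, we determine how far this number can be reduced by extra computation when the memory is polynomial in the dimension $D$. For every $\delta>0$ and every polynomial memory bound, we construct data sets with $N=\mathrm{poly}(D)$ samples and features in $\{-1,0,1\}$ on which every randomized algorithm needs $\Omega(D^{1/2-\delta})$ sequential passes to reach accuracy $1/(4N)$, provided the regularization coefficients are at most $N^{-2}$. The bound is unconditional: the algorithm sees the samples themselves, computation is free, and the data may be shuffled before the first pass. It also holds for linear programming, so the exponent $1/2$ of streaming interior point methods cannot be improved. We complement it with a deterministic algorithm that trains both models in $\tilde O(\sqrt D)$ passes with $\tilde O(D^2)$ bits.

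## Introduction

Sparse linear classifiers are often trained on data sets that do not fit in memory, so that reading the data dominates the cost. Variance-reduced methods (Johnson and Zhang 2013)(Xiao and Zhang 2014) need few passes on well-conditioned problems, but their guarantees deteriorate polynomially as the regularization decreases.

Quasi-Newton methods such as OWL-QN (Andrew and Gao 2007) use curvature to get more out of each pass. Wangni (2017) combined them with variance reduction, and argued that exchanging computation for passes becomes more valuable as processors outpace memory bandwidth. This raises the question of where the exchange ends. If computation is free and the memory can hold any fixed power of $D$, how many passes are still needed? For the squared loss the answer is one, since the Gram matrix can be stored. We answer the question for the logistic and hinge losses.

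Most lower bounds in optimization do not address it, because they hide the objective behind an oracle. This is the case for finite sums (Woodworth and Srebro 2016), and for the $D^{1/3}$ and $D^{1/2}$ bounds on parallel depth (Nemirovski 1994)(Bubeck et al. 2019). The multi-round bounds of Arjevani and Shamir (2015) restrict the operations that each machine may perform. An algorithm that reads the samples can sketch them, select among them, or compute statistics unrelated to gradients.

Unrestricted algorithms have been studied in the streaming literature. Logistic regression needs nearly linear memory in one pass (Munteanu et al. 2018). Linear programs with $D$ variables can be solved in $\tilde O(\sqrt D\log(1/\epsilon))$ passes and $\tilde O(D^2)$ space (Liu et al. 2023), building on the interior point method of Lee and Sidford (2014). The pass lower bounds for linear programs in fixed dimension are at most logarithmic in $N$ (Chan and Chen 2007)(Assadi, Karpov, and Zhang 2019). Polynomial bounds are known for some graph problems, but only for memory subquadratic in the number of vertices (Assadi, Chen, and Khanna 2019). Other work bounds the total communication (Vempala, Wang, and Woodruff 2020)(Ghadiri et al. 2024). To our knowledge, these results leave open that $\mathrm{poly}(D)$ memory and polylogarithmically many passes suffice.

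In this paper, we show that the correct exponent is $1/2$ when $N$, the memory, the inverse accuracy and the inverse regularization are polynomial in $D$. The main result is the lower bound, Theorem 11. It encodes a pointer-chasing problem of length $D^{1/2-\delta}$, whose table is larger than the memory, in a linearly separable data set of dimension $D$. A direct encoding by nearly orthogonal vectors stops at length $D^{1/3}$. We go further with a nested encoding in which each level pays for the errors of the level below. Theorem 13 gives the upper bound.

## Preliminaries

Given samples $(a_n,b_n)$, $1\le n\le N$, we study the function

$$P(x)=\frac1N\sum_{n=1}^N \ell(b_na_n^\top x)+\lambda\|x\|_1+\lambda_2\|x\|^2,\qquad x\in\mathbb R^D, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. A point is $\epsilon$-optimal if $P(x)\le\inf P+\epsilon$. It is a *separator* if $b_na_n^\top x>0$ for all $n$.

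**Assumption 1.** The loss is $\ell(z)=\log(1+e^{-z})$ or $\ell(z)=\max(1-z,0)$. The data satisfy $\|a_n\|_\infty\le1$ and $b_n\in\{-1,1\}$, and $\lambda,\lambda_2\in[0,1]$.

**Definition 2.** An $R$-pass algorithm with memory $S$ reads the samples $R$ times, in the same order each time. Between two samples it retains $S$ bits. It knows the problem parameters and its position in the stream, may consult an unlimited random string, and has no limit on computation. Its output is a function of its final state and the random string.

**Remark 1.** With $S=\mathrm{poly}(D)$, this covers finite-precision implementations of proximal gradient, OWL-QN and Newton methods. It also covers stochastic methods that cycle through the data in a fixed order. It does not cover methods that store a number for every sample, or that have unrestricted random access to the data.

## The Proposed Construction

Fix an integer $K\ge2$ and a real $\gamma\ge1$. The memory will be $D^\gamma$, and $D$ is large in terms of $K$ and $\gamma$. Let $q$ be the largest power of two with $q^{2K+1}\le D$, and let $d$ be the least integer with $q^d\ge D^{\gamma+2}$. Set

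$$\nu=q^d,\qquad \Lambda=Kd,\qquad m=\Big\lfloor\frac{q}{3(4\Lambda)^K}\Big\rfloor,\qquad T=m^K. \tag{2}$$

Since $d$ is bounded in terms of $K$ and $\gamma$, we have $m=\Theta(q)$ and $T=\Theta(D^{K/(2K+1)})$.

We identify the *times* $t=1,\dots,T$ with the digit strings $(i_0,\dots,i_{K-1})\in[m]^K$ in lexicographic order. We regard $[m]$ as a subset of the field $\mathbb F_q$. A *symbol* is one of the $\nu$ elements of $\mathbb F_q^d$.

**Definition 3.** A *cell* is a tuple $c=(t;\alpha_1,\dots,\alpha_K)$ of a time and $K$ symbols. For $t<T$, let $j\in\{0,\dots,K-1\}$ be the index of the digit that increases from $t$ to $t+1$. For a symbol $z$, define

$$\mathrm{next}(c,z)=(t+1;\alpha_1,\dots,\alpha_j,z,\dots,z). \tag{3}$$

This map is injective in $z$. For $t=T$, let $\mathrm{next}(c,z)$ be $+1$ on a fixed half of the symbols and $-1$ on the other half.

A *table* $Z$ assigns a symbol to every cell. Its *path* is given by $c_1=(1;0,\dots,0)$ and $c_{t+1}=\mathrm{next}(c_t,Z(c_t))$. Its *answer* is $\sigma=\mathrm{next}(c_T,Z(c_T))\in\{-1,1\}$.

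The features are indexed by a fixed forest. Its nodes of level $0$ are the elements of $[m]$. For $1\le l\le K-1$, a node $u$ of level $l-1$ has the children $(u,i,f)$ of level $l$, with $i\in[m]$ and $f\in\mathbb F_q$. A node $u$ of level $K-1$ has as children the *leaves* $(u,i,f)$, with $i,f\in\mathbb F_q$. There are four kinds of coordinates:

- two coordinates $u^{\rm in}$ and $u^{\rm out}$ for each node $u$ of levels $0,\dots,K-1$;
- one coordinate for each leaf;
- one *clock* coordinate for each time;
- one *answer* coordinate, with unit vector $e$.

Their number is at most $4m^Kq^{K-1}+m^Kq^{K+1}+m^K+1\le q^{2K+1}\le D$. The remaining coordinates are unused.

**Definition 4.** Let $c=(t;\alpha_1,\dots,\alpha_K)$, where $t$ has digits $i_0,\dots,i_{K-1}$. Let $p_l$ be the polynomial over $\mathbb F_q$ of degree less than $ld$ whose coefficient list is $(\alpha_1,\dots,\alpha_l)$. Define recursively, for $i\in[m]$,

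$$u_0(i)=i,\qquad u_l=u_l(i_l),\qquad u_l(i)=(u_{l-1},i,p_l(i))\quad(1\le l\le K-1).$$

We call $u_l$ the *current node* of $c$ at level $l$, and $u_l(1),\dots,u_l(m)$ its *row* at level $l$. The row of $c$ at level $K$ consists of the $q$ leaves $(u_{K-1},i,p_K(i))$, $i\in\mathbb F_q$.

Let $v(c)\in\{0,1\}^D$ be the indicator vector of the clock $t$, of these $q$ leaves, and of

$$\{u_l(i)^{\rm in}: i>i_l\}\cup\{u_l(i)^{\rm out}: i\ge i_l\},\qquad 0\le l\le K-1. \tag{4}$$

Finally, set $v(+1)=e$ and $v(-1)=-e$.

**Definition 5.** The data set of a table $Z$ consists of the sample $v(c_1)$ and, for every cell $c$, the sample

$$a_c=v\big(\mathrm{next}(c,Z(c))\big)-v(c). \tag{5}$$

All labels are $+1$. The *hard distribution* is obtained by drawing $Z$ uniformly.

Every sample lies in $\{-1,0,1\}^D$ and has at most $2(1+q+2Km)\le4q$ nonzero entries. The number of samples is $N=T\nu^K+1$, so

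$$D^{K(\gamma+2)}\le N\le D^{K(\gamma+2)+1}. \tag{6}$$

Replacing $(a,1)$ by $(-a,-1)$ does not change Eq.(1), so the classes can be balanced if desired.

**Remark 2.** A separator must make the score $v(c)^\top x$ increase along every pointer of the table, including the many pointers off the path. The path needs high scores, which we obtain from positive weights on its leaves. A cell off the path may share a few of these leaves by accident, and it loses their weight at its next step.

If the clock alone compensates for this loss, the other cells catch up with the path after about $q$ steps. Instead, we compensate with negative weights on the parent nodes, which leave the set in Eq.(4) as time advances. Those negative weights cause a loss when they enter the set, and the next level up compensates for it in the same way. Each level multiplies the length by $m$ and the dimension by only $mq=\Theta(m^2)$.

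Chains of difference constraints with slack appear in Woodworth and Srebro (2016). Graphs of polynomials were used as nearly disjoint sets by Kautz and Singleton (1964).

## The Proposed Algorithm

For the upper bound, let $\lambda>0$ and $0<\epsilon<1$. Put $\psi(z)=\log(1+e^{-z})$ and

$$g(z,s)=s\,\psi(z/s)\quad(s>0),\qquad g(z,0)=\max(-z,0).$$

The function $g$ is jointly convex and nondecreasing in $s$. The logistic loss is $g(z,1)$, the hinge loss is $g(z-1,0)$, and $|z|=g(z,0)+g(-z,0)$.

A minimizer $x_\star$ of $P$ has $\|x_\star\|\le P(0)/\lambda\le1/\lambda$. Replacing $\lambda_2$ by $\mu=\lambda_2+\epsilon\lambda^2/2$ therefore raises the minimum by at most $\epsilon/2$. After discarding zero samples, it suffices to minimize to accuracy $\epsilon/2$ a function

$$\bar P(x)=\sum_i w_i\,g(r_i^\top x-\beta_i,\varrho_i)+\mu\|x\|^2,$$

where $0<\|r_i\|\le\sqrt D$, $\beta_i,\varrho_i\in\{0,1\}$, $w_i>0$ and $\sum_iw_i\le3D$.

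We optimize $x$ together with an upper triangular matrix $A$ with positive diagonal. For $\xi=(x,A)$, let $s_i=(\varrho_i^2+\|Ar_i\|^2)^{1/2}$ and

$$\mathcal P(\xi)=\sum_i w_i\,g(r_i^\top x-\beta_i,s_i)+\mu\|x\|^2+\mu\|A\|_F^2,\qquad \Phi_\theta(\xi)=\theta\,\mathcal P(\xi)-\log\det A. \tag{7}$$

Both functions are convex, and $\mathcal P(x,A)\ge\mathcal P(x,0)=\bar P(x)$. The function $\Phi_\theta$ has a unique minimizer $\xi_\theta$.

We write a direction at $\xi$ as $(A^\top h,XA)$ with $X$ upper triangular. Its *local norm* $\|\cdot\|_\xi$ is $(\|h\|^2+\|X\|_F^2)^{1/2}$. Set

$$U=C_0\log\frac{2ND}{\lambda\epsilon},\qquad \rho=\frac1{1000\,U},$$

where $C_0$ is a sufficiently large absolute constant. In Algorithm 1, $C_1$ is the absolute constant of Lemma 10, and $\mathrm{triu}$ keeps the upper triangular part of a matrix.

---

**Algorithm 1** Variable-Metric Path Following

**Initialize** $\theta=\mu\rho^2/(10^4D^3)$, $x=0$, $A=I/\sqrt{2\theta\mu}$, $\eta=1/(C_1U)$.

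**While** $\theta<4D/\epsilon$:

1. Set $\tilde A=A$ and $\theta\leftarrow\big(1+\rho/(10C_1U^2\sqrt D)\big)\theta$.
2. Repeat $\lceil2C_1^2U^3\rceil$ times: compute $\nabla\Phi_\theta(x,A)$ in one pass, and set
$$x\leftarrow x-\eta\,\tilde A^\top\tilde A\,\nabla_x\Phi_\theta,\qquad A\leftarrow A-\eta\,\mathrm{triu}(\nabla_A\Phi_\theta\,\tilde A^\top)\,\tilde A .$$

**Output** $x$.

---

**Remark 3.** The matrix $\tilde A^\top\tilde A$ plays the role of the inverse Hessian approximation in a quasi-Newton method. The idea of using a log-determinant to obtain a path of length $\tilde O(\sqrt D)$, rather than $\tilde O(\sqrt N)$, comes from Lee and Sidford (2014). Eq.(7) is a version that needs no storage per sample.

## Complexity Analysis

We state the lemmas first and then the main theorems. All proofs follow the conclusion. The first two lemmas hold for every table.

**Lemma 6.** Every separator $x$ of the data set in Definition 5 satisfies $\operatorname{sign}(e^\top x)=\sigma$.

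**Lemma 7.** There is a vector $\bar x$ with $a^\top\bar x\ge1$ for every sample $a$ of that data set. It has at most $2Tq$ nonzero entries, and $\|\bar x\|_\infty\le Tq\le D$.

The next lemma adapts the pointer-chasing arguments of Nisan and Wigderson (1993) and Yehudayoff (2020) to an arbitrary partition of the table. Treating shuffled streams through random partitions follows Chakrabarti, Cormode, and McGregor (2008).

**Lemma 8.** Let $Z$ be uniform. Partition the cells among players, each of whom sees $Z$ on their own cells. The players run a deterministic protocol with a fixed speaking order and public messages of fixed lengths, totalling $B$ bits. Let $\mathcal E$ be the event that either two consecutive cells of the path have the same owner, or the owners of $c_1,\dots,c_T$ form a subsequence of the speaking order. Then every function $\hat\sigma$ of the messages satisfies

$$\Pr[\hat\sigma=\sigma]\le\frac12+\Pr[\mathcal E]+T\sqrt{\frac{B+T\log_2\nu}{\nu}}. \tag{8}$$

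The last two lemmas concern Algorithm 1.

**Lemma 9.** For every $\theta>0$, we have $\mathcal P(\xi_\theta)\le\min\bar P+D/\theta$.

**Lemma 10.** There is an absolute constant $C_1\ge1$ with the following property. Let $0<\theta\le8D/\epsilon$ and $\theta\le\theta'\le(1+\rho)\theta$, and let $\mathcal B=\{\xi:\|\xi-\xi_\theta\|_{\xi_\theta}\le\rho\}$. On $\mathcal B$, the function $\Phi_{\theta'}$ is $1/(C_1U^2)$-strongly convex and $C_1U$-smooth in the local norm of any point of $\mathcal B$.

**Theorem 11.** Fix an integer $K\ge2$ and a real $\gamma\ge1$, and let $D$ be sufficiently large. Draw a data set from the hard distribution and arrange it in uniformly random order. Consider any algorithm with memory $S\le D^\gamma$ that makes at most

$$T/8=\Theta_{K,\gamma}\big(D^{K/(2K+1)}\big)$$

passes. Then:

(a) It outputs a separator with probability at most $0.6$, although one always exists.

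(b) For either loss in Assumption 1 and any $\lambda,\lambda_2\in[0,N^{-2}]$, it outputs a $1/(4N)$-optimal point with probability at most $0.6$.

**Corollary 12.** The same data sets can be split between two machines so that (a) and (b) hold for every randomized protocol with at most $T-2$ alternating messages of at most $D^\gamma$ bits each. Each machine may use unlimited memory and computation on its own samples.

**Theorem 13.** Suppose that Assumption 1 holds, $\lambda>0$ and $0<\epsilon<1$. Algorithm 1 returns an $\epsilon$-optimal point in $O(\sqrt D\,U^7)$ passes and can be run with memory $O(D^2U)$, where $U=O(\log(2ND/(\lambda\epsilon)))$.

**Remark 4.** Fix $\gamma>2$, and let $N$, $1/\lambda$ and $1/\epsilon$ be polynomial in $D$. Theorem 13 gives $\tilde O(\sqrt D)$ passes within memory $D^\gamma$. Since $K/(2K+1)\to1/2$, Theorem 11 shows that no smaller exponent works for all such polynomials. Theorem 11(a) gives the same lower bound for the feasible linear program $\{a_n^\top x\ge1\ \forall n\}$, even when violations smaller than $1$ are allowed. This matches the exponent of Liu et al. (2023).

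**Remark 5.** The hard instances are sparse. Each sample has at most $4D^{1/(2K+1)}$ nonzero features. There is a separator with at most $s=2Tq$ nonzero weights, and in terms of $s$ the lower bound is $\Omega(s^{K/(K+1)})$. The choice $\lambda_2=N^{-2}$ makes Eq.(1) strongly convex.

## Conclusion

We have shown that high-accuracy training of weakly regularized logistic and hinge models, with polynomial memory and sequential access, has pass exponent $1/2$ in the dimension. A variable-metric method attains it, and no amount of additional computation improves it. The lower bound also applies to linear programming and to communication rounds between two machines. It remains open whether the factor $D^{-\delta}$ can be replaced by a polylogarithmic one, and whether the bound survives a fresh shuffle in every pass.

**Proof of Lemma 6.**

By Eq.(5), the samples $v(c_1),a_{c_1},\dots,a_{c_T}$ sum to $\sigma e$. A separator has a positive inner product with each of them, so $\sigma e^\top x>0$. $\square$

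**Proof of Lemma 7.**

Call a node *active* if it is a current node of some $c_t$, and call a leaf active if it belongs to the row of some $c_t$. Let $y(u)$ be $1$ if $u$ is active and $0$ otherwise. The parent of an active node or leaf is active.

*Step 1: overlaps.* Let $c$ be a cell at time $t$ with current nodes $u_0,\dots,u_{K-1}$, and let $1\le l\le K$. Suppose that the list of its first $l$ symbols differs from that of $c_t$. We claim that

$$\text{the row of } c \text{ at level } l \text{ has at most } \Lambda\,y(u_{l-1}) \text{ active members.} \tag{9}$$

This is clear if $u_{l-1}$ is inactive, so suppose that it is active. The name of $u_{l-1}$ contains the digits $i_0,\dots,i_{l-1}$ of $t$. Only path cells whose times begin with these digits can therefore make it or its children active. These times form an interval, and by Eq.(3) the first $l$ symbols of the path are constant on that interval.

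Hence every active child of $u_{l-1}$ has the form $(u_{l-1},i,p_l^\circ(i))$, where $p_l^\circ$ is the polynomial of $c_t$. The polynomials $p_l$ and $p_l^\circ$ are distinct and have degree less than $\Lambda$. They agree at fewer than $\Lambda$ points, which proves Eq.(9).

*Step 2: weights.* Put $\kappa_l=(4\Lambda)^{K-l}$ for $0\le l\le K-1$. We define a vector $\hat x$ as follows. Both coordinates of a node $u$ of level $l$ have weight $-\kappa_l\,y(u)$. Each leaf in the row of $c_t$ has a weight $W_t$, chosen below. This is consistent, because the rows of leaves at different times are disjoint. All other coordinates have weight $0$.

Let $V(c)=v(c)^\top\hat x$. The node coordinates contribute to $V(c_t)$ a nonpositive amount of magnitude at most

$$2m\sum_l\kappa_l\le3m\kappa_0\le q.$$

We can therefore choose $W_t\in[1,2]$ so that

$$V(c_t)=q\qquad(1\le t\le T). \tag{10}$$

Now let $c\ne c_t$ be a cell at time $t$. By Eq.(9) with $l=K$, its leaves contribute at most $2\Lambda y(u_{K-1})$. The coordinate $u_{K-1}^{\rm out}$ contributes $-4\Lambda y(u_{K-1})$, and all other contributions are nonpositive. Thus

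$$V(c)\le0. \tag{11}$$

*Step 3: pointers off the path.* Let $c\ne c_t$ be a cell at time $t<T$, and suppose that $c'=\mathrm{next}(c,z)\ne c_{t+1}$. We claim that

$$V(c')\ge V(c). \tag{12}$$

Let $j$ be the index of the digit that increases, and let $u_l'$ be the current nodes of $c'$. We compare the two scores level by level.

- At levels $l<j$, the sets in Eq.(4) are the same for $c$ and $c'$.
- At level $j$ the rows are the same, and exactly $u_j^{\rm out}$ and $(u_j')^{\rm in}$ are removed. This gains $\kappa_jy(u_j)+\kappa_jy(u_j')$.
- Removing the node coordinates of $c$ at levels $l>j$ cannot lower the score. Neither can adding the leaves of $c'$.
- Removing the leaves of $c$ loses at most $2\Lambda y(u_{K-1})\le\kappa_jy(u_j)$.

It remains to add the node coordinates of $c'$ at levels $j<l\le K-1$. By Eq.(3), each of $c'$ and $c_{t+1}$ is determined by its first $j+1$ symbols. These two lists must differ, so Eq.(9) applies to $c'$ at every level $l>j$. The loss is at most

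$$\sum_{l=j+1}^{K-1}2\kappa_l\Lambda\,y(u'_{l-1})\le\frac{2\Lambda\,\kappa_j}{4\Lambda-1}\,y(u_j')\le\kappa_j\,y(u'_j).$$

The gain at level $j$ covers both losses, which proves Eq.(12).

*Step 4: margins.* Let $\bar x$ equal $T\hat x$ on nodes and leaves, $t-Tq$ on the clock $t$, and $\sigma(T+1)$ on the answer coordinate. A cell $c$ at time $t$ then has

$$v(c)^\top\bar x=T\,(V(c)-q)+t.$$

By Eqs.(10) and (11), this equals $t$ on the path and is at most $t-Tq$ off the path. Each sample falls into one of four cases.

- The samples $v(c_1),a_{c_1},\dots,a_{c_T}$ have margin exactly $1$.
- A pointer from a cell off the path to a cell on the path has margin at least $Tq+1$.
- A pointer between two cells off the path has margin at least $1$, by Eq.(12).
- The sample of a cell $c\ne c_T$ at time $T$ has margin at least $-(T+1)+Tq-T\ge1$.

The support of $\bar x$ contains $Tq$ leaves, at most $4T$ node coordinates, $T$ clocks and the answer coordinate. This is at most $2Tq$ in total. Every entry has magnitude at most $Tq\le q^{K+1}\le D$. $\square$

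**Proof of Lemma 8.**

Write $z_t=Z(c_t)$. Let $\tau_0=0$, and let $\tau_t$ be the first position after $\tau_{t-1}$ at which the owner of $c_t$ speaks. Set $\tau_t=\infty$ if there is no such position. Both $c_t$ and $\tau_t$ are determined by $z_1,\dots,z_{t-1}$. Define the history

$$H_t=(z_1,\dots,z_{t-1},\ \text{all messages at positions before }\tau_t).$$

Once a value of $H_t$ is fixed, each of its entries is a condition on the cells of a single player. The players' inputs are therefore independent given $H_t$.

For a random symbol $Y$, let $\Delta(Y\mid H_t)\in[0,1]$ be the total variation distance between its conditional law and the uniform law. Let $G_t$ be the event that consecutive cells among $c_1,\dots,c_t$ have different owners, and put

$$\varepsilon_t=\mathbb E\big[\mathbf 1_{G_t}\,\Delta(z_t\mid H_t)\big].$$

The owner of $c_1$ has not spoken in $H_1$, so $\varepsilon_1=0$.

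The history $H_{t+1}$ adds to $H_t$ the value $z_t$ and the messages at positions in $[\tau_t,\tau_{t+1})$. On $G_{t+1}$, none of these is a condition on the owner of $c_{t+1}$. By conditional independence, $\Delta(z_{t+1}\mid H_{t+1})=\varphi(z_t)$ on that event, where

$$\varphi(z)=\Delta\big(Z(\mathrm{next}(c_t,z))\mid H_t\big).$$

Replacing the conditional law of $z_t$ by the uniform law changes the mean of $\varphi$ by at most $\Delta(z_t\mid H_t)$. Since $G_{t+1}\subseteq G_t$ and $G_t$ is determined by $H_t$, we obtain

$$\varepsilon_{t+1}\le\varepsilon_t+\mathbb E\Big[\frac1\nu\sum_z\varphi(z)\Big]. \tag{13}$$

Given $H_t=H$, the law of $Z$ has relative entropy $\log(1/\Pr[H_t=H])$ from the uniform product law. This is at least the sum of the relative entropies of its marginals on the $\nu$ distinct cells $\mathrm{next}(c_t,z)$. Its expectation is the entropy of $H_t$, which is at most $B+T\log_2\nu$.

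By Pinsker's and Jensen's inequalities, the last term of Eq.(13) is at most $\sqrt{(B+T\log_2\nu)/\nu}$. Hence $\varepsilon_T$ is at most the last term of Eq.(8).

The event $\mathcal E$ is determined by $H_T$. Outside $\mathcal E$, the event $G_T$ holds and $\tau_T=\infty$, so $H_T$ determines $\hat\sigma$. Since $\sigma$ is a balanced function of $z_T$, the probability that $\hat\sigma=\sigma$ and $\mathcal E$ fails is at most $1/2+\varepsilon_T$. $\square$

**Proof of Theorem 11.**

(a) Cut the stream into $100T$ consecutive blocks whose sizes differ by at most one, and give each block to a player. Fix the order of the samples and the random string, both of which are independent of $Z$.

The sample $a_c$ depends only on $c$ and $Z(c)$, and the sample $v(c_1)$ is constant. The players can therefore simulate the algorithm by announcing its memory state after each block. They speak in order, $R\le T/8$ times each, and send $B\le13D^\gamma T^2$ bits. Let $\hat\sigma$ be the sign of the answer coordinate of the output. By Lemma 6, $\hat\sigma=\sigma$ whenever the output is a separator.

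We apply Lemma 8 and average over the order and the random string. Since $\nu\ge D^{\gamma+2}$ and $\log_2\nu=O(\log D)$, the last term of Eq.(8) is at most $\sqrt{14T^4/D^2}$ for large $D$. This tends to zero, because $T\le D^{K/(2K+1)}$.

It remains to bound $\Pr[\mathcal E]$. Given $Z$, the samples $a_{c_1},\dots,a_{c_T}$ occupy uniformly random distinct positions. Two given samples share a block with probability at most $1/(100T)$. Hence some consecutive pair shares a block with probability at most $0.01$.

If the owners form a subsequence of the speaking order, then each $t$ for which $a_{c_{t+1}}$ precedes $a_{c_t}$ requires a new pass. There must then be fewer than $T/8$ such $t$. For the $\lfloor T/2\rfloor$ odd values of $t<T$, these events are independent and have probability $1/2$. By Hoeffding's inequality, fewer than $T/8$ of them occur with probability $e^{-\Omega(T)}$.

The success probability is thus at most $0.51+o(1)$, which is below $0.6$ for large $D$.

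(b) Both losses satisfy $0\le\ell(z)\le e^{-z}$ for all $z$, and $\ell(z)\ge\log2$ for $z\le0$. Put $\beta=\log(8N)$. Lemma 7 and the bound $N\ge D^6$ from Eq.(6) give, for large $D$,

$$P(\beta\bar x)\le\frac1{8N}+\frac{\beta D^2+\beta^2D^3}{N^2}\le\frac1{4N}.$$

A $1/(4N)$-optimal point therefore has $P(x)\le1/(2N)<(\log2)/N$. Such a point is a separator, so (a) applies. $\square$

**Proof of Corollary 12.**

Give the samples of cells at odd times to one machine and all other samples to the second. Let the machine that produces the output announce the sign of its answer coordinate. There are then fewer than $T$ messages, and consecutive cells of the path have different owners. Hence $\mathcal E$ is empty.

Fix the random strings, pad the messages to a common length, and apply Lemma 8 with $B=O(D^\gamma T)$. A separator is found with probability at most $1/2+o(1)$. Part (b) follows as above. $\square$

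**Proof of Lemma 9.**

We first record the derivatives of Eq.(7). Let $\chi(z)=\psi(z)-z\psi'(z)$, so that $\partial_sg(z,s)=\chi(z/s)$. With $p=1/(1+e^{|z|})$, we have $\chi(z)=-\log(1-p)+|z|p$ and $\psi''(z)=p(1-p)$. Since $p\le-\log(1-p)\le2p$ and $\chi'=-z\psi''$, it follows that

$$(1+|z|)\psi''\le\chi\le2(2+|z|)\psi'',\qquad |(\log\chi)'|\le1,\qquad \chi\le\min\{1,(2+|z|)e^{-|z|}\}. \tag{14}$$

At a point $\xi=(x,A)$, put

$$\tilde r_i=Ar_i,\qquad z_i=\frac{r_i^\top x-\beta_i}{s_i},\qquad \omega_i=\frac{\theta w_i\chi(z_i)}{s_i},\qquad M=\sum_i\omega_i\tilde r_i\tilde r_i^\top+2\theta\mu AA^\top .$$

The derivative of $\Phi_\theta$ in the direction $(0,XA)$ is $\langle M-I,X\rangle$. At $\xi_\theta$ it vanishes for all upper triangular $X$. Since $M$ is symmetric,

$$M=I\quad\text{at }\xi_\theta. \tag{15}$$

The derivative of $\theta\mathcal P$ at $\xi_\theta$ in the direction $(A^\top h,XA)$ is therefore $\operatorname{tr}X$. The direction from $\xi_\theta$ to any point $(x',0)$ has $X=-I$. By convexity, $\theta\bar P(x')\ge\theta\mathcal P(\xi_\theta)-D$. $\square$

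**Proof of Lemma 10.**

Replacing $A$ by $(I+Y)A$ with $\|Y\|_F\le\rho$ changes the local norm by a factor within $1\pm2\rho$. It therefore suffices to bound the Hessian at each $\xi\in\mathcal B$ in its own local norm.

*Step 1: stability of $M$.* Call a term $i$ *near* if $|z_i|\le U$ at $\xi_\theta$, and *far* otherwise. On moving from $\xi_\theta$ to $\xi$, both $s_i$ and $r_i^\top x$ change by at most $\rho s_i$. So $z_i$ changes by at most $2\rho(1+|z_i|)$. Throughout $\mathcal B$, near terms thus have $|z_i|\le2U$ and far terms have $|z_i|\ge U/2$.

Eq.(15) gives $2\theta\mu\|A\|^2\le1$ at $\xi_\theta$, so $\|\tilde r_i\|\le\sqrt{D/(\theta\mu)}$ on $\mathcal B$. Also $\|\tilde r_i\|\le s_i$. With either parameter $\theta$ or $\theta'$, Eq.(14) now gives on $\mathcal B$

$$\sum_{i\text{ far}}\omega_i(1+|z_i|)\|\tilde r_i\|^2\le6D\sqrt{\theta D/\mu}\ \sup_{z\ge U/2}(2+z)^2e^{-z}\le0.01. \tag{16}$$

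The last inequality holds for large $C_0$, because $\theta/\mu\le16D/(\lambda\epsilon)^2$.

For a near term, $z_i$ changes by at most $0.004$. By Eq.(14), passing from $(\xi_\theta,\theta)$ to $(\xi,\theta')$ changes its weight $\omega_i$ by a factor within $1\pm0.01$. The vectors $\tilde r_i$ and the matrix $A$ are all multiplied by the same matrix $I+Y$. Together with Eqs.(15) and (16), this yields

$$0.9\,I\preceq M\preceq1.1\,I\quad\text{at }(\xi,\theta'). \tag{17}$$

*Step 2: the Hessian.* All quantities are now evaluated at $(\xi,\theta')$. Let $\omega_i'=\theta'w_i\psi''(z_i)/s_i$ and $\dot s_i=\tilde r_i^\top X\tilde r_i/s_i$. The second derivative of $\Phi_{\theta'}$ in the direction $(A^\top h,XA)$ is $Q_1+Q_2$, where

$$Q_1=\sum_i\omega_i'(\tilde r_i^\top h-z_i\dot s_i)^2+2\theta'\mu\|A^\top h\|^2,$$

$$Q_2=\operatorname{tr}(XMX^\top)-\sum_i\omega_i\dot s_i^2+\sum_jX_{jj}^2.$$

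Let $\bar X=(X+X^\top)/2$. Since $|\dot s_i|\le\|\bar X\tilde r_i\|$, Eq.(17) gives $\sum_i\omega_i\dot s_i^2\le1.1\|\bar X\|_F^2$. Let $J_0$ and $J_1$ be the sums of squares of the diagonal and off-diagonal entries of $X$. Because $X$ is triangular, $\|\bar X\|_F^2=J_0+J_1/2$. Hence

$$2.1\|X\|_F^2\ \ge\ Q_2\ \ge\ 0.9(J_0+J_1)-1.1(J_0+J_1/2)+J_0\ \ge\ \tfrac13\|X\|_F^2. \tag{18}$$

Eq.(14) gives $\omega_i'z_i^2\le\omega_i|z_i|$. Using $|z_i|\le2U$ for near terms and Eq.(16) for far terms, we obtain

$$\sum_i\omega_i'z_i^2\dot s_i^2\le3U\|X\|_F^2. \tag{19}$$

Since $\omega_i'\le\omega_i$, it follows that $Q_1\le2.2\|h\|^2+6U\|X\|_F^2$. With Eq.(18), this proves smoothness.

For near terms, Eq.(14) also gives $\omega_i\le8U\omega_i'$. By Eqs.(16), (17) and (19),

$$0.8\|h\|^2\le\sum_{i\text{ near}}\omega_i(\tilde r_i^\top h)^2+2\theta'\mu\|A^\top h\|^2\le16U\,Q_1+48U^2\|X\|_F^2 .$$

Combining this with Eq.(18) gives $\|h\|^2+\|X\|_F^2\le O(U^2)(Q_1+Q_2)$, which proves strong convexity. The constants obtained do not depend on $C_0$. $\square$

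**Proof of Theorem 13.**

We show that, at the start of every stage and at termination, the iterate $\tilde\xi$ satisfies

$$\|\tilde\xi-\xi_\theta\|_{\xi_\theta}\le\rho/10. \tag{20}$$

*Initialization.* In the local norm of the initial point, the quadratic terms make $\Phi_\theta$ globally $1$-strongly convex. At that point their gradient cancels the gradient of $-\log\det A$. The remaining gradient has norm at most

$$2\theta\sum_iw_i\|\tilde r_i\|\le5\sqrt{\theta D^3/\mu}=\rho/20.$$

This bounds the distance to $\xi_\theta$, and Eq.(20) follows by comparing the two local norms.

*One stage.* Let $\theta'$ be the new parameter. By Eq.(15), the gradient of $\Phi_{\theta'}$ at $\xi_\theta$ has local norm

$$(\theta'/\theta-1)\sqrt D=\rho/(10C_1U^2).$$

Lemma 10 then gives $\|\xi_{\theta'}-\xi_\theta\|_{\xi_\theta}\le\rho/10$. In the norm $\|\cdot\|_{\tilde\xi}$, the iterate is therefore within $\rho/4$ of $\xi_{\theta'}$, and the ball of radius $\rho/2$ about $\xi_{\theta'}$ lies in $\mathcal B$.

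The inner loop is gradient descent in this norm. By Lemma 10, each step multiplies the distance to $\xi_{\theta'}$ by at most $1-1/(C_1^2U^3)$. Suppose that each step also incurs an error of at most $\rho/(100C_1^2U^3)$. The iterates still remain in the ball, and the final distance is at most

$$e^{-2}\rho/4+\rho/100<\rho/20.$$

This restores Eq.(20).

*Accuracy.* At termination, $4D/\epsilon\le\theta\le8D/\epsilon$. By Eq.(20) and smoothness, $\Phi_\theta(\tilde\xi)\le\Phi_\theta(\xi_\theta)+C_1U\rho^2$. The log-determinant at $\tilde\xi$ exceeds that at $\xi_\theta$ by at most $\rho\sqrt D$. For large $C_0$, these two errors total at most $D$. Lemma 9 gives

$$\bar P(x)\le\mathcal P(\tilde\xi)\le\min\bar P+2D/\theta\le\min\bar P+\epsilon/2.$$

*Passes.* The logarithm of $\theta$ increases by $O(U)$ in total, and by $\Omega(1/(U^3\sqrt D))$ in each stage. There are thus $O(\sqrt D\,U^4)$ stages, each with $O(U^3)$ passes.

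*Memory.* At $\xi_\theta$ we have $2\theta\mu\|A\|^2\le1$, and $\mu\|x\|^2\le1+D/\theta$ by Lemma 9. Eq.(15) can be written as

$$A^{-1}A^{-\top}=\sum_i\omega_ir_ir_i^\top+2\theta\mu I.$$

Since $\omega_i\le\theta w_i\|A^{-1}\|/\|r_i\|$, it implies $\|A^{-1}\|^2\le3\theta D^{3/2}\|A^{-1}\|+2\theta\mu$. Thus $\|x\|$, $\|A\|$ and $\|A^{-1}\|$ are at most $e^{O(U)}$ at these minimizers, and hence at all iterates.

Each term of Eq.(7) contributes at most $w_i\sqrt D$ in norm to each block of $\nabla\mathcal P$. It therefore suffices to keep the iterates and the running gradient sums in fixed point, with $O(U)$ bits per entry, to stay within the error allowed above. There are $O(D^2)$ entries. $\square$
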